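# Maximum Entropy Independencies by Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a finite domain, a probability function that maximises entropy subject to constraints on its marginals renders two sets of variables independent conditional on any set that separates them in the constraint graph. This is the main theorem of Williamson's 'Maximising entropy efficiently'. I give a short proof from the definitions, which shifts probability among four assignments and takes one derivative. It needs no Lagrange multipliers, no factorisation and no information inequality. It applies to arbitrary constraints on the marginals, to local as well as global maxima, and to functions that take the value zero. The Bayesian network form of the theorem then follows by a purely graphical argument.

## 1 Introduction

According to the *maximum entropy principle*, an agent whose knowledge is compatible with many probability functions should choose among them one with the greatest entropy,¹

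$$H(p) = -\sum_v p(v)\log p(v). \tag{1}$$

This sum has exponentially many terms in the number of variables, so it helps to know something about the solution before computing it. Williamson observed that, on a finite domain, many of its independencies can be read off a graph. Join two variables whenever some constraint involves them both: then separation in this *constraint graph* implies conditional independence for every entropy maximiser.² Lukasiewicz had earlier stated the result for point, interval and convex constraints on conditional probabilities.³

The purpose of this paper is to prove the theorem more simply. The idea is to take two assignments $v,w$ that agree on the separating set, and to exchange their values on one side of it, producing $v',w'$. No constraint can detect a transfer of probability from the first pair to the second. But a small transfer raises entropy if $p(v)p(w)>p(v')p(w')$. So at a maximum these products are equal, and summing the equalities gives the independence.

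Both ingredients are borrowed. The exchanges are the quadratic moves used for random walks on contingency tables with fixed marginals, and their association with conditional independence is standard in algebraic statistics.⁴ The entropy calculation is that of Boltzmann's $H$-theorem, which has also been applied to genetic recombination.⁵ What I offer is the observation that together they prove the whole theorem in a few lines.

After fixing notation (§2), I review the earlier proofs (§3). The new proof is in §4, which depends only on §2. In §5 the result is carried over to Bayesian networks.

¹ [Jaynes 1957].
² [Williamson 2002] Theorem 4.1.
³ [Lukasiewicz 2000] Theorem 2.1. The proof is deferred there to a technical report, which I have not seen.
⁴ [Diaconis & Sturmfels 1998], [Geiger et al. 2006], [Kahle et al. 2012] §3.
⁵ See for example [Müller & Hofbauer 2015], [Caputo & Sinclair 2016].

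## 2 Framework and Notation

Let $V=\{A_1,\dots,A_n\}$ be a set of variables, each with finitely many values. For $U\subseteq V$, the expression $u@U$ means that $u$ assigns a value to each variable in $U$. Assignments to disjoint sets are combined by juxtaposition. For $v@V$ we write $v\sim u$ if $v$ extends $u$. A probability function $p$ on the assignments to $V$ has a *marginal* on $U$, given by $p(u)=\sum_{v\sim u}p(v)$. Logarithms are natural and $0\log 0=0$, so $H$ is continuous.

We are given *constraint sets* $C_1,\dots,C_m\subseteq V$ and, for each $i$, a constraint $\chi_i$ which may be any condition whatever on the marginal on $C_i$. This includes all the equality and inequality constraints that Williamson allows. Let $\mathbb C$ be the set of probability functions satisfying every $\chi_i$. Call $p\in\mathbb C$ a *local maximum* if $H(q)\le H(p)$ for all $q\in\mathbb C$ sufficiently close to $p$. In particular, any function that maximises entropy over $\mathbb C$ is a local maximum.

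The *constraint graph* $\mathcal G$ has vertex set $V$, two variables being adjacent just when some $C_i$ contains both. Throughout, $X,Y,Z$ are disjoint subsets of $V$. The set $Z$ *separates* $X$ from $Y$ if no path from $X$ to $Y$ avoids $Z$. Conditional independence, $X\perp\!\!\!\perp_p Y\mid Z$, means that

$$p(xyz)\,p(z)=p(xz)\,p(yz)\qquad\text{for all } x@X,\ y@Y,\ z@Z.$$

This is the usual definition with denominators cleared. If $Z$ is empty then $p(z)=1$.

## 3 Multipliers and Conditional Products

Williamson's proof uses Lagrange multipliers to write the maximiser as a product of exponentials, one for each constraint set. It then cites the theorem that factorisation according to a graph implies the independencies represented by that graph. This route requires differentiable constraints, a constraint qualification, and a maximiser with no zeros.

Indeed the factorisation can fail, even for linear constraints. Suppose that $A_1,\dots,A_4$ are binary and

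$$p(A_1\ne A_2)=p(A_2\ne A_3)=p(A_3\ne A_4)=\tfrac14,\qquad p(A_4\ne A_1)=\tfrac34,$$

so that $\mathcal G$ is a four-cycle. The last event is contained in the union of the first three, so those three must overlap with probability zero. Hence $p$ is confined to the eight binary strings that change value at most once. The uniform function on these strings satisfies the constraints and is therefore the maximiser. It gives positive probability to all four pairs of values on each edge. If it were a product of functions of the edges, no factor could vanish and all sixteen strings would have positive probability. So it does not factorise.⁶

The simplest earlier argument that I know avoids this difficulty. It redefines the probability function so as to keep the constrained marginals and increase entropy, and it underlies the 'maximum entropy method' for information inequalities.⁷ Adapted to our setting, its standard form is as follows.

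1. Enlarge $X$ and $Y$, preserving separation, until $X,Y,Z$ partition $V$.
2. Define the *conditional product* $q(xyz)=p(xz)p(yz)/p(z)$, with a separate clause for $p(z)=0$. Check that $q$ has the marginals of $p$ on $X\cup Z$ and $Y\cup Z$.
3. Compute that $H(q)=H_{X\cup Z}+H_{Y\cup Z}-H_Z$, where $H_U$ is the entropy of the marginal of $p$ on $U$.
4. Invoke Shannon's inequality $H(p)\le H_{X\cup Z}+H_{Y\cup Z}-H_Z$, together with the fact that equality holds only if $X\perp\!\!\!\perp_p Y\mid Z$.
5. Marginalise to the original $X$ and $Y$.

For local maxima one also needs the concavity of $H$ along the segment from $p$ to $q$.

This is brief when step 4 is quoted, but step 4 contains the difficulty. Given step 3, it says that $q$ is the only entropy maximiser with the marginals of $p$ on $X\cup Z$ and $Y\cup Z$. Since a maximiser exists by compactness, that is precisely the theorem to be proved, for the two constraints that fix these marginals. A complete proof must go on to establish it. This is usually done by rewriting the entropy difference as $\sum p\log(p/q)$, checking supports, and applying Jensen's inequality with its equality case.⁸

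The proof below retains counterparts of steps 1 and 5. It replaces steps 2–4, the theory behind them and the concavity argument by the derivative of four terms of Equation 1.

⁶ This probability function is due to [Moussouris 1974]; see also [Geiger et al. 2006].
⁷ [Csirmaz 2025] Lemma 40, with a sketch in [Csirmaz & Csirmaz 2025] Lemma 1. The constraints there prescribe whole marginals.
⁸ [Cover & Thomas 2006] Chapter 2.

## 4 From Constraints to Independencies

Suppose, for example, that there are three binary variables, with $C_1=\{A_1,A_2\}$ and $C_2=\{A_2,A_3\}$. The assignments $000$ and $101$ agree on $A_2$. Exchanging their values of $A_1$ yields $100$ and $001$. Both pairs display the patterns $00,10$ on $C_1$ and the patterns $00,01$ on $C_2$. So probability can pass from one pair to the other without affecting either constraint. The general case is no harder.

**Theorem 4.1** Let $p$ be a local maximum of entropy on $\mathbb C$. Then $X\perp\!\!\!\perp_p Y\mid Z$ whenever $Z$ separates $X$ from $Y$ in $\mathcal G$.

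**Proof:** Let $S$ consist of $X$ and every variable that can be reached from $X$ by a path avoiding $Z$. Then $S$ misses $Y$ and $Z$. The members of a constraint set are pairwise adjacent, so each $C_i$ either misses $S$ or lies within $S\cup Z$.

Given $v,w@V$ that agree on $Z$, form $v',w'$ by exchanging their values on $S$. On each $C_i$ the pair $(v',w')$ coincides with $(v,w)$ or with $(w,v)$, according to the two cases above. So if $p_t$ is obtained from $p$ by taking $t$ from each of $v,w$ and giving $t$ to each of $v',w'$, then $p_t$ has the same marginal as $p$ on every $C_i$.

Suppose that $p(v)p(w)>p(v')p(w')$. Then $p(v),p(w)>0$. The four assignments are distinct, since the exchange would return the same pair unless $v$ and $w$ differed both on $S$ and off $S$. So for all small $t>0$ we have $p_t\in\mathbb C$ and

$$\frac{d}{dt}H(p_t)=\log\frac{(p(v)-t)\,(p(w)-t)}{(p(v')+t)\,(p(w')+t)}>0.$$

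As $H(p_t)$ is continuous at $t=0$, this contradicts the local maximality of $p$. Exchanging twice restores $v,w$, so the reverse inequality is excluded too. Hence

$$p(v)\,p(w)=p(v')\,p(w'). \tag{2}$$

Now sum Equation 2 over all $v\sim xyz$ and $w\sim z$. Since $S$ contains $X$ and misses $Y$ and $Z$, the exchange maps these pairs bijectively onto the pairs with $v'\sim yz$ and $w'\sim xz$. Thus $p(xyz)\,p(z)=p(yz)\,p(xz)$. ■

Note that zeros need no separate treatment. The derivative is taken only at small $t>0$, where all four probabilities are positive, and we never divide by $p(z)$. Nor does the form of the constraints matter, because the marginals they concern never move.

## 5 From Separation to D-Separation

Williamson goes on to state his result for a directed graph, so as to obtain a Bayesian network.⁹ His proof of that version reuses the factorisation discussed in §3. We can derive it from Theorem 4.1 instead.

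In a directed acyclic graph, a path may follow arrows in either direction. An interior vertex is a *collider* on the path if both neighbouring arrows point into it. The set $Z$ *D-separates* $X$ from $Y$ if every path between them has either an interior non-collider in $Z$, or a collider that is not in $Z$ and has no descendant in $Z$.

**Theorem 5.1** Let $\mathcal H$ be a directed acyclic graph on $V$ in which

- (a) any two variables adjacent in $\mathcal G$ are adjacent, and
- (b) any two parents of the same variable are adjacent.

Let $p$ be a local maximum of entropy on $\mathbb C$. Then $X\perp\!\!\!\perp_p Y\mid Z$ whenever $Z$ D-separates $X$ from $Y$ in $\mathcal H$.

**Proof:** By Theorem 4.1 it suffices to show that $Z$ separates $X$ from $Y$ in $\mathcal G$. If not, then by (a) some path in $\mathcal H$ from $X$ to $Y$ avoids $Z$. Take a shortest one. It has no collider, since by (b) a collider could be bypassed. A path with no collider and no vertex in $Z$ contradicts D-separation. ■

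It remains to check that this covers Williamson's *directed constraint graph*. He adds edges to $\mathcal G$ to obtain a triangulated graph $\mathcal G^T$, and lists its cliques (maximal complete sets) as $D_1,\dots,D_l$. Put $E_j=D_j\cap\bigcup_{i<j}D_i$ and $F_j=D_j\setminus E_j$. The list is chosen by maximum cardinality search, which ensures the *running intersection property*: for $j>1$, the set $E_j$ lies within a single earlier clique.¹⁰ His graph is an acyclic orientation of $\mathcal G^T$ in which every edge between $E_j$ and $F_j$ points into $F_j$.

Condition (a) is immediate. For (b), let $D_j$ be the first clique containing a variable $A$. Suppose $B\longrightarrow A$, and let $D_k$ be the first clique containing both. If $k>j$ then $A\in E_k$. We cannot also have $B\in E_k$, or an earlier clique would contain both variables. So $B\in F_k$, which forces $A\longrightarrow B$, a contradiction. Hence $k=j$. All the parents of $A$ therefore lie in $D_j$ and are pairwise adjacent, as required.

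⁹ [Williamson 2002] Theorem 5.1.
¹⁰ [Neapolitan 1990] Theorems 3.1 and 3.2. This fact about graphs serves only to match Williamson's construction to conditions (a) and (b).

## 6 Concluding Remarks

On a finite domain, the independencies represented by the constraint graph all come from one local fact: at an entropy maximum, exchanging values across a separator leaves the product of two probabilities unchanged. Proving this requires only the derivative of $-s\log s$. The resulting argument assumes neither smoothness nor convexity of the constraints, and neither uniqueness nor positivity of the maximiser.

I have not revisited Williamson's converse theorems or his treatment of causal constraints. The example in §3 shows that his intermediate factorisation cannot be retained in general. His two theorems that take us from separation to independence, undirected and directed, hold without it.
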